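# The Round Complexity of Finite-Sum Minimization with Arbitrary Mini-Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated and decentralized learning, the optimizer often cannot choose which terms of a finite sum it sees. It receives mini-batches from a given random source, and these may overlap and be strongly correlated. We determine, up to logarithmic factors, how many rounds are needed to minimize a smooth and strongly convex sum under *every* mini-batch distribution. The result also covers mini-batches drawn from groups that an irreducible Markov chain visits. The answer is $(H+\Gamma\sqrt\kappa)\log(1/\epsilon)$, where $\kappa$ is the condition number, $H$ is the longest expected wait for one term, and $\Gamma$ measures how quickly a sum of vectors approaches the span of its sampled terms. The lower bound holds for all randomized first-order algorithms. We also show that $\Gamma$ cannot be replaced by its natural analogue based on hitting times of sets.

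## 1 Introduction

Let $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ be convex, where $\nabla f_i$ is $L_i$-Lipschitz and $L_i>0$. Let $\psi$ be a known, closed, $\mu$-strongly convex regularizer. We wish to minimize

$$F(x)=f(x)+\psi(x),\qquad f(x)=\sum_{i=1}^n f_i(x).$$

Write $L=\sum_iL_i$, $\lambda_i=L_i/L$ and $\kappa=L/\mu$, and assume $\kappa\ge1$. Let $x^*$ be the minimizer and $\Delta(x)=F(x)-F(x^*)$. Given $x_0\in\operatorname{dom}\psi$, an output $\hat x$ is *$\epsilon$-accurate* if $\mathbb E\Delta(\hat x)\le\epsilon\Delta(x_0)$.

In round $t$, only the terms in a random mini-batch $S_t\subseteq[n]$ can be queried. The *sampling scheme* that produces $S_t$ is as follows. The indices are partitioned into groups, and an irreducible Markov chain $X_0,X_1,\dots$ moves between the groups. As is usual for Markovian sampling, its stationary distribution $\pi$ matches the weights in the objective: $\pi_s=\sum_{i\in s}\lambda_i$. Given $X_t=s$, the set $S_t$ is drawn afresh from an arbitrary distribution on the subsets of group $s$. Every index has a positive probability of being drawn from its group.

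With one group, this is the *arbitrary sampling* model, in which the $S_t$ are i.i.d. with any distribution [17]. With singleton groups, it includes optimization along a Markov chain [9].

Let $H$ be the largest expected time until a given index appears, and let $T_{\rm cov}$ be the expected time until all indices have appeared. Both are taken from the worst initial state.

When the $L_i$ are equal and one uniform index is drawn per round, the optimal number of rounds is about $(n+\sqrt{n\kappa})\log(1/\epsilon)$ [2, 13, 21]. For general i.i.d. mini-batches, accelerated variance reduction [16] gives about

$$\big(H+(1+\sqrt{\varrho H})\sqrt\kappa\big)\log(1/\epsilon)\tag{1}$$

rounds, where $\varrho$ is the worst-case relative variance of the mini-batch gradient estimator. To our knowledge, the optimal rate for a general mini-batch distribution was not known. We show that (1) can be polynomially too large, and we identify the correct parameter.

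A *test* is a tuple $h=(h_1,\dots,h_n)$ of vectors in any Euclidean space such that

$$\|h\|_*^2:=\sum_i\|h_i\|^2/\lambda_i\le1 .$$

Its sum $\bar h=\sum_ih_i$ has norm at most one. An interval of rounds *captures* $h$ if

$$\operatorname{dist}\big(\bar h,\ \operatorname{span}\{h_i: i\text{ appears in the interval}\}\big)\le\tfrac12\|\bar h\| .$$

Let $\tau(h)$ be the first $t$ for which rounds $1,\dots,t$ capture $h$, and let $T(h)=\max_s\mathbb E[\tau(h)\mid X_0=s]$. Our parameter is

$$\Gamma=\sup_{h:\ \bar h\neq0}\ \|\bar h\|\,T(h).\tag{2}$$

The scalar test $h_i=\lambda_i$ shows that $\Gamma\ge1$, and clearly $\Gamma\le T_{\rm cov}$.

The algorithm uses a subroutine $\mathrm{Est}_\delta(x,x')$, constructed in Lemma 2. It returns an unbiased estimate of $\nabla f(x)-\nabla f(x')$ with relative error $\delta$ in $O(\Gamma/\delta)$ expected rounds. The cost grows like $1/\delta$, whereas for plain averaging it grows like $1/\delta^2$. Exact gradients are computed by waiting until every index has appeared.

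> **Procedure Multilevel Accelerated Mini-Batch Descent**
>
> **Parameters:** $\theta\in(0,1)$ and an integer $M\ge0$. For $0\le\ell\le M$, put $p_\ell=2^{-\ell}$ and $q_\ell=p_\ell/\sum_{j=0}^Mp_j$.
>
> **Initialize:** $y_\ell=z_\ell=x_0$ for all $\ell$; $G_\ell=0$ for $\ell<M$; $G_M=\nabla f(x_0)$.
>
> **Iterate:**
> 1. $u=\theta z_0+(1-\theta)\sum_\ell q_\ell y_\ell$
> 2. $G=\mathrm{Est}_1(u,y_0)+\sum_\ell G_\ell$
> 3. $z^+=\arg\min_z\ \langle G,z\rangle+\psi(z)+\frac{\mu}{2\theta}\sum_\ell q_\ell\|z-z_\ell\|^2$
> 4. $y^+=u+\theta(z^+-z_0)$
> 5. Draw $J\in\{0,\dots,M\}$ with $\Pr(J\ge\ell)=p_\ell$.
> 6. Set $(y_\ell,z_\ell)=(y^+,z^+)$ for $\ell\le J$, and $G_\ell=0$ for $\ell<J$.
> 7. Set $G_J=\mathrm{Est}_{p_J}(y^+,y_{J+1})$ if $J<M$, and $G_M=\nabla f(y^+)$ if $J=M$.
>
> **Output:** $y_0$.

Section 2 states the upper and lower bounds. Section 3 evaluates $\Gamma$ for several schemes. The proofs are in Section 4, and Section 5 discusses earlier work and the limits of our results.

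## 2 Main Results

We allow any randomized algorithm that knows $\psi$, the $L_i$ and the sampling scheme. It observes $X_0$, and in round $t$ it observes $(X_t,S_t)$. It then submits a list of pairs $(i,x)$ with $i\in S_t$, and receives $f_i(x)$ and $\nabla f_i(x)$ for all of them at once. The length of the list may be any number that does not depend on $d$.

Let $N(\epsilon)$ be the infimum, over algorithms that are always $\epsilon$-accurate, of the worst-case expected number of rounds. The worst case is over dimensions, objectives and initial states. Put $\Lambda=\log(2/\min_i\lambda_i)$, which equals $\log(2n)$ when the $L_i$ are equal. All hidden constants are absolute.

**Theorem 1.** *Run the procedure with $\theta=(128\kappa)^{-1/2}$ and $M=\lceil\log_2\min\{\sqrt\kappa,\,T_{\rm cov}/\Gamma\}\rceil$. After $k$ iterations,*

$$\mathbb E\Delta(y_0)\le24(M+1)\Big(1-\frac{\theta}{2(M+1)}\Big)^k\Delta(x_0).$$

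*For $\epsilon\in(0,1)$, it is therefore $\epsilon$-accurate after an expected*

$$O\Big(\big[(M+1)T_{\rm cov}+(M+1)^2\,\Gamma\sqrt\kappa\big]\log\frac{24(M+1)}{\epsilon}\Big)$$

*rounds. In each round it evaluates at most two gradients of each available term.*

**Theorem 2.** *There are absolute constants $c_0,c_1>0$ such that, for every sampling scheme, every $\kappa\ge1$ and every $\epsilon\le e^{-c_0\Lambda}$,*

$$N(\epsilon)\ge\frac{c_1}{\Lambda^2}\,(H+\Gamma\sqrt\kappa)\log\frac1\epsilon .$$

*If $\sqrt\kappa\ge c_0T_{\rm cov}/\Gamma$ and $\epsilon\le e^{-c_0}$, then $N(\epsilon)\ge c_1\Gamma\sqrt\kappa\log(1/\epsilon)$. Both bounds hold already for quadratic $f_i$ and $\psi=\frac\mu2\|\cdot\|^2$.*

To compare the theorems, note that any $\lfloor2H\rfloor$ consecutive rounds contain a given index with probability at least $1/2$, from any state. A union bound gives

$$T_{\rm cov}\le2H(\log_2n+3)=O(H\Lambda).$$

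The scalar test supported on one index gives $\Gamma\ge H\min_i\sqrt{\lambda_i}$, so $M+1=O(\Lambda)$. Hence, for $\epsilon\le e^{-c_0\Lambda}$,

$$\Omega(\Lambda^{-2})\ \le\ \frac{N(\epsilon)}{(H+\Gamma\sqrt\kappa)\log(1/\epsilon)}\ \le\ O(\Lambda^2).$$

Table 1 lists some cases, up to constants. The $L_i$ are equal except in the second row.

| Sampling scheme | $H$ | $\Gamma$ |
|---|---|---|
| Uniform subset of size $m$ | $n/m$ | $1+\sqrt n/m$ |
| Index $i$ appears independently with probability $P_i$ | $\max_i1/P_i$ | $1+\max_i\sqrt{\lambda_i}/P_i$ |
| Uniform $m$-subset of one of $k$ equal blocks, chosen uniformly | $n/m$ | $\sqrt k+\sqrt n/m$ |
| One index per round, in a fixed cyclic order | $n$ | $n$ |

*Table 1: The two parameters for several schemes.*

The first and last rows recover the familiar randomized and deterministic rates. In the third row, $\varrho$ is of constant order once $k\ge2$. For $m=k=n^{1/3}$, the coefficient of $\sqrt\kappa$ in (1) is then $n^{1/3}$, while the optimal coefficient is $n^{1/6}$.

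## 3 Evaluating the Parameter

For a nonempty $I\subseteq[n]$, let $\lambda(I)=\sum_{i\in I}\lambda_i$. The *set test* $h^I$ is the scalar test with $h^I_i=\lambda_i/\sqrt{\lambda(I)}$ on $I$ and zero elsewhere. It is captured exactly when an index of $I$ appears. Thus

$$\Gamma\ge\Gamma_{\rm set}:=\max_I\sqrt{\lambda(I)}\;T(h^I).$$

Taking $I$ to be a single index, a block, or half of the cycle gives the lower estimates in Table 1. The upper estimates follow from $\Gamma\le T_{\rm cov}$ and the next bound.

**Proposition 1.** *Suppose the mini-batches are i.i.d. Let $P_i=\Pr(i\in S_t)$, $c_{ij}=\Pr(i,j\in S_t)/(P_iP_j)-1$ and $\sigma^2=\max_i\sum_j\lambda_jc_{ij}^2$. Then $\Gamma\le12\sigma+4$.*

*Proof.* Let $\xi_i+1$ be the number of appearances of $i$ in $T$ rounds, divided by $TP_i$. Define $\xi'_i$ in the same way from the next $T$ rounds. The weight $1-\xi_i\xi_i'$ vanishes if $i$ never appears. So the expected squared distance from $\bar h$ to the observed span is at most

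$$\mathbb E\Big\|\sum_i\xi_i\xi_i'h_i\Big\|^2=\frac1{T^2}\sum_{i,j}c_{ij}^2\langle h_i,h_j\rangle\le\frac1{T^2}\sum_{i,j}c_{ij}^2\frac{\lambda_j}{\lambda_i}\|h_i\|^2\le\frac{\sigma^2}{T^2}.$$

For $T=\lfloor3\sigma/\|\bar h\|\rfloor+1$, each block of $2T$ rounds captures $h$ with probability at least $1/2$. Hence $T(h)\le4T$. ∎

For example, in the third row $c_{ii}\le n/m$, $|c_{ij}|\le k$ for distinct indices in one block, and $c_{ij}=-1$ across blocks. So $\sigma^2\le n/m^2+k+1$.

Set tests suffice throughout Table 1. For general overlapping mini-batches they do not.

**Proposition 2.** *For every $D\ge2$ there is an i.i.d. scheme with $T_{\rm cov}\le D$, $\Gamma_{\rm set}\le4$ and $\Gamma=\Omega(\sqrt D/\log D)$.*

*Proof.* The indices are the $n=2^D$ points of $\{\pm1\}^D$, with equal $L_i$. Let $k=\lceil8\log D\rceil$. With probability $1/D$, the mini-batch is the whole cube. Otherwise, draw a uniform point $y$ and a uniform map $b:[D]\to[k]$, and take the *small* batch

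$$S=\{(s_{b(j)}y_j)_{j\le D}:s\in\{\pm1\}^k\}.$$

Let $I$ have measure $\alpha$. If $\alpha\le D^{-2}$, then $I$ is hit with probability at least $1/D\ge\sqrt\alpha$. Otherwise, let $Z$ be the fraction of sign vectors $s$ whose point lies in $I$, so that $\mathbb EZ=\alpha$.

For fixed $s,s'$, the two points are uniform and $\rho$-correlated, with $\rho=\langle s,s'\rangle/k$. The small-set expansion theorem [15, Chapter 9] states that both lie in $I$ with probability at most $\alpha^{2/(1+|\rho|)}\le\alpha^{2-2|\rho|}$. By Hoeffding's lemma and $\log(1/\alpha)\le k/4$,

$$\mathbb EZ^2\le2\alpha^2\exp\big(2\log^2(1/\alpha)/k\big)\le2\alpha^{3/2}.$$

A small batch therefore hits $I$ with probability at least $(\mathbb EZ)^2/\mathbb EZ^2\ge\sqrt\alpha/2$. This proves $\Gamma_{\rm set}\le4$.

Now take the test $h_x=x_1x/(n\sqrt D)$, whose sum is $e_1/\sqrt D$. The span of $t$ small batches has dimension at most $tk$, and its law is invariant under permutations of the coordinates. The projection of $e_1$ on it thus has expected squared norm at most $tk/D$. Capture requires squared norm at least $3/4$, so

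$$\Pr(\tau(h)\le t)\le\frac tD+\frac{4tk}{3D}\le\frac12\qquad\text{for }t=\lfloor D/(5k)\rfloor.$$

Hence $\Gamma\ge\sqrt D/(10k)$. ∎

In this scheme every set of weight $\alpha$ is hit within $4/\sqrt\alpha$ expected rounds. Uniform mini-batches of size $\sqrt n$ have the same property, and for large $\kappa$ they are about as good as full gradients. By Theorem 2, the scheme above is slower than full gradients by a factor $\Omega(\sqrt D/\log D)$.

## 4 Proof

### 4.1 The upper bound

Define

$$D(x,x')=\sum_i\|\nabla f_i(x)-\nabla f_i(x')\|^2/\lambda_i .$$

Summing the standard inequalities for smooth convex functions [14, Theorem 2.1.5] gives

$$D(x,x')\le L^2\|x-x'\|^2,\qquad f(x)\ge f(x')+\langle\nabla f(x'),x-x'\rangle+\frac{D(x,x')}{2L}.\tag{3}$$

Definition (2) says that good coefficients exist for each test separately. We first show that one choice of coefficients serves all tests.

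**Lemma 1.** *For every initial state and integer $T\ge1$, there are weights $w_1,\dots,w_n$ that depend only on the first $3T$ mini-batches, vanish on indices that have not appeared, and satisfy*

$$\mathbb E\Big\|\sum_iw_ih_i-\bar h\Big\|^2\le\frac{12\,\Gamma^2}{T^2}\|h\|_*^2\qquad\text{for every }h.$$

*Proof.* **Step 1: a single test.** Let $r_t$ be the distance from $\bar h$ to the span of the vectors seen by round $t$. At any stopping time, project all $h_i$ onto the orthogonal complement of this span. The result is a test whose sum has norm $r_t$, and capturing it halves $r_t$. By the strong Markov property, this takes at most $\Gamma/r_t$ further rounds in conditional expectation.

Repeat until the distance is at most $\delta$. The distances at the starts of these phases exceed $\delta$ and decrease by factors of at least two, so their reciprocals sum to at most $2/\delta$. The expected total time is at most $2\Gamma/\delta$. With $A=2\Gamma/T$, we get $\Pr(r_T>\delta)\le A/\delta$.

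Apply this again to the projected tests at times $T$ and $2T$. Then $\Pr(r_{3T}>\delta)\le(A/\delta)^3$, and

$$\mathbb Er_{3T}^2\le\int_0^\infty2\delta\min\{1,(A/\delta)^3\}\,d\delta=12\Gamma^2/T^2.$$

**Step 2: all tests.** The Gram matrices of tests form the compact convex set $\{K\succeq0:\sum_iK_{ii}/\lambda_i\le1\}$. The admissible weight rules form a finite-dimensional vector space, with one weight vector for each history of positive probability. The error equals $\mathbb E(w-\mathbf1)^\top K(w-\mathbf1)$, which is convex in $w$ and linear in $K$.

For fixed $K$, the minimum over $w$ is $\mathbb Er_{3T}^2$. Sion's minimax theorem [20] lets us exchange $\max_K$ and $\inf_w$. The infimum is attained because the maximum over $K$ is coercive in $w$. ∎

Next we remove the bias by randomized truncation [18].

**Lemma 2.** *For $\delta\in(0,1]$ there is a procedure $\mathrm{Est}_\delta(x,x')$ that, conditionally on the past, has mean $\nabla f(x)-\nabla f(x')$, has mean squared error at most $\delta^2D(x,x')$, and uses at most $432\,\Gamma/\delta$ rounds in expectation.*

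*Proof.* Let $h_i=\nabla f_i(x)-\nabla f_i(x')$, so that $\|h\|_*^2=D(x,x')$. Put $T=\lceil71\Gamma/\delta\rceil$. Let $E_j$ be the estimate of Lemma 1, for the current state, computed from the next $3\cdot2^jT$ rounds. Draw an independent integer $R\ge0$ with $\Pr(R\ge j)=3^{-j}$, and return

$$E_0+\sum_{j\ge1}\mathbf 1[R\ge j]\,3^j(E_j-E_{j-1}).$$

Put $e=\sqrt{12}\,\Gamma\|h\|_*/T$. The $L^2$ norm of $E_j-\bar h$ is at most $2^{-j}e$, so the $j$th summand has $L^2$ norm at most $3(\sqrt3/2)^je$. The series converges in $L^2$, and its mean is $\lim_j\mathbb EE_j=\bar h$. Its $L^2$ error is at most

$$e\Big(1+3\sum_{j\ge1}(\sqrt3/2)^j\Big)\le71\,\Gamma\|h\|_*/T\le\delta\|h\|_*.$$

The expected number of rounds is $3T\,\mathbb E2^R=6T\le432\,\Gamma/\delta$. ∎

We now analyze one iteration. Put

$$V(y,z)=\Delta(y)+(1+\theta)\frac\mu2\|z-x^*\|^2,\qquad V_\ell=V(y_\ell,z_\ell).$$

For $\ell<M$, let $e_\ell=G_\ell-\nabla f(y_\ell)+\nabla f(y_{\ell+1})$. Let $e$ be the error of $\mathrm{Est}_1(u,y_0)$. Then

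$$G-\nabla f(u)=e+\sum_{\ell<M}e_\ell.$$

Expectations below are over the entire history, and second moments are finite by induction. We use $p_\ell/2\le q_\ell\le p_\ell$ and $L\theta^2=\mu/128$.

**Lemma 3.** *At every iteration,*

$$\mathbb EV(y^+,z^+)\le\mathbb E\Big[\frac{\sum_\ell q_\ell V_\ell}{1+\theta}+\sum_{\ell<M}\frac{\|e_\ell\|^2}{32Lp_\ell}-\sum_{\ell=1}^M\frac{p_\ell D(y_\ell,u)}{8L}-\frac\mu{16}\|z^+-z_0\|^2\Big].$$

*Proof.* **Step 1: a deterministic inequality.** We have $y^+=\theta z^++(1-\theta)\sum_\ell q_\ell y_\ell$. Smoothness at $u$, convexity and (3) give

$$f(y^+)\le\theta f(x^*)+\theta\langle\nabla f(u),z^+-x^*\rangle+(1-\theta)\sum_\ell q_\ell\Big[f(y_\ell)-\frac{D(y_\ell,u)}{2L}\Big]+\frac{L\theta^2}2\|z^+-z_0\|^2 .$$

Also $\psi(y^+)\le\theta\psi(z^+)+(1-\theta)\sum_\ell q_\ell\psi(y_\ell)$. The objective that defines $z^+$ is $(\mu+\mu/\theta)$-strongly convex, so

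$$\theta\big[\langle G,z^+-x^*\rangle+\psi(z^+)-\psi(x^*)\big]\le\frac\mu2\sum_\ell q_\ell\big(\|z_\ell-x^*\|^2-\|z^+-z_\ell\|^2\big)-(1+\theta)\frac\mu2\|z^+-x^*\|^2 .$$

Add the three inequalities and use $1/2\le1-\theta\le1/(1+\theta)$:

$$\begin{aligned}V(y^+,z^+)\le{}&\frac{\sum_\ell q_\ell V_\ell}{1+\theta}-\sum_{\ell=0}^M p_\ell\Big[\frac{D(y_\ell,u)}{8L}+\frac\mu4\|z^+-z_\ell\|^2\Big]\\&+\frac\mu{256}\|z^+-z_0\|^2-\theta\langle G-\nabla f(u),z^+-x^*\rangle .\end{aligned}\tag{4}$$

**Step 2: the errors.** An error $e_\ell$ is reused over many iterations, so it is correlated with the current iterate. However, $\mathbb E\langle e_\ell,z_\ell-x^*\rangle=0$ at every iteration. This holds initially. If $J<\ell$, an event independent of the past, both vectors stay unchanged. If $J>\ell$, the new error is zero. If $J=\ell$, the new error has mean zero given the new $z_\ell$.

By Young's inequality,

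$$-\theta\,\mathbb E\langle e_\ell,z^+-x^*\rangle=-\theta\,\mathbb E\langle e_\ell,z^+-z_\ell\rangle\le\mathbb E\Big[\frac{\mu p_\ell}{16}\|z^+-z_\ell\|^2+\frac{\|e_\ell\|^2}{32Lp_\ell}\Big].$$

The same bound holds for the fresh error $e$, with $\ell=0$, and $\mathbb E\|e\|^2\le\mathbb ED(y_0,u)$. Substitute into (4). The coefficient of $D(y_0,u)$ is negative, and that of $\mu\|z^+-z_0\|^2$ is at most $-\frac14+\frac18+\frac1{256}\le-\frac1{16}$. Dropping the unused nonpositive terms proves the lemma. ∎

**Proof of Theorem 1.** Put $\rho=\theta/(2(M+1))$. Since $p_M\ge1/(2\sqrt\kappa)\ge\theta$, we have $\rho\le p_\ell/2$ for all $\ell$. Define

$$\omega_\ell=\frac{q_\ell}{(1+\theta)(p_\ell-\rho)},\qquad\Phi=\sum_{\ell=0}^M\omega_\ell V_\ell,\qquad\Psi=\sum_{\ell<M}\frac{\|e_\ell\|^2}{16Lp_\ell^2}.$$

Primes denote values after the iteration. We have $\sum_\ell\omega_\ell p_\ell\le(1+2\rho(M+1))/(1+\theta)=1$, and hence

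$$\mathbb E\Phi'\le\mathbb E\Big[\sum_\ell\omega_\ell(1-p_\ell)V_\ell+V(y^+,z^+)\Big].\tag{5}$$

For $\ell<M$ we have $\Pr(J=\ell)=p_{\ell+1}$, so Lemma 2 gives

$$\mathbb E\|e_\ell'\|^2\le(1-p_\ell)\mathbb E\|e_\ell\|^2+p_{\ell+1}p_\ell^2\,\mathbb ED(y^+,y_{\ell+1}).$$

By (3), $D(y^+,y_\ell)\le2D(y_\ell,u)+2L^2\theta^2\|z^+-z_0\|^2$. Since $1-p_\ell\le1-\rho-p_\ell/2$,

$$\mathbb E\Psi'\le\mathbb E\Big[(1-\rho)\Psi-\sum_{\ell<M}\frac{\|e_\ell\|^2}{32Lp_\ell}+\sum_{\ell=1}^M\frac{p_\ell D(y_\ell,u)}{8L}+\frac\mu{1024}\|z^+-z_0\|^2\Big].\tag{6}$$

Add (5) and (6), and apply Lemma 3. Because $\omega_\ell(1-p_\ell)+q_\ell/(1+\theta)=(1-\rho)\omega_\ell$, we obtain

$$\mathbb E[\Phi'+\Psi']\le(1-\rho)\,\mathbb E[\Phi+\Psi].$$

Initially $\Psi=0$ and $V_\ell\le3\Delta(x_0)$. Also $\omega_\ell\le2$ and $\omega_0\ge1/4$. This proves the first claim.

The expected number of rounds in one iteration is at most

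$$432\,\Gamma+\sum_{\ell<M}p_{\ell+1}\frac{432\,\Gamma}{p_\ell}+2^{-M}T_{\rm cov}=O\big((M+1)\Gamma+T_{\rm cov}/\sqrt\kappa\big).$$

Multiply by $\lceil\rho^{-1}\log(24(M+1)/\epsilon)\rceil$ and add $T_{\rm cov}$ for the initialization. ∎

### 4.2 The lower bound

Throughout this subsection $X_0\sim\pi$.

The usual chain construction needs each new direction to stay completely hidden until a particular term is queried. A vector test lacks this property, because every mini-batch may reveal part of $\bar h$. We therefore place the $k$th link of the chain in a $k$-fold tensor power, where the revealed fractions multiply.

**Lemma 4.** *Let $u$ be a unit vector and $g_1,\dots,g_n$ be vectors in a Euclidean space $E$, with*

$$\|g_i\|^2\le L_i/4,\qquad C:=\sum_ig_ig_i^\top\succeq a\,uu^\top,\qquad a>0.$$

*Assume that $a\ge72^2\mu$ or that $C=aI$. Call an interval of rounds* good *if the $g_i$ that appear in it span a subspace within distance $1/3$ of $u$. Let $K_N$ be the largest number of disjoint good intervals in $[1,N]$. If an $\epsilon$-accurate algorithm always uses at most $N$ rounds in expectation, then*

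$$\log\frac1{64\epsilon}\le296\,(4\,\mathbb EK_{4N}+1)\log\big(1+\sqrt{\mu/a}\big).$$

*Proof.* **Step 1: the objective.** By continuity, choose $\zeta>0$ with $\zeta^2u^\top(C+\zeta I)^{-1}u=\mu$. Put

$$v=(C+\zeta I)^{-1}Cu,\qquad\beta=\langle u,v\rangle=1-\mu/\zeta,\qquad w=v/\|v\|.$$

Then $C(u-v)=\zeta v$ and $0<\beta\le\|v\|<1$. From $C\succeq auu^\top$ we get $\mu\le\zeta^2/(a+\zeta)$, that is, $\beta\ge(a/\mu)(1-\beta)^2$. Consequently

$$1-\beta\le\sqrt{\mu/a},\qquad\beta^{-1/2}\le1+\sqrt{\mu/a}.\tag{7}$$

If $C=aI$, then $w=u$. Otherwise $\|w-u\|^2\le2(1-\beta)\le1/36$. In both cases $\|w-u\|\le1/6$.

Fix a depth $\bar k$, to be chosen in Step 5. For $z=(z_0,\dots,z_{\bar k})\in\mathcal Z=\bigoplus_{k\le\bar k}E^{\otimes k}$, where $E^{\otimes0}=\mathbb R$, define

$$f_i(z)=\frac12\sum_{k<\bar k}\big\|(I\otimes g_i^\top)(z_k\otimes u-z_{k+1})\big\|^2+\frac\vartheta2\langle g_i,u\rangle^2\|z_{\bar k}\|^2-\lambda_i\zeta z_0 .$$

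Here $I\otimes g_i^\top$ contracts the last tensor factor, and $\vartheta=\zeta\beta/(u^\top Cu)$. Since $\zeta(C+\zeta I)^{-1}C\preceq C$, we have $\vartheta\le1$. Thus $f_i$ is convex and its Hessian is at most $4\|g_i\|^2I\preceq L_iI$. Take $\psi=\frac\mu2\|z\|^2$ and start at zero.

The minimizer is $z_k^*=v^{\otimes k}$. To check this, note that $u^\top C(u-v)=\zeta\beta=\zeta-\mu$. The gradient of $F$ at $z^*$ is therefore $\mu+\zeta\beta-\zeta=0$ at level $0$. At each level $1\le k\le\bar k$ it is

$$v^{\otimes(k-1)}\otimes\big[\mu v-C(u-v)+\zeta\beta v\big]=0.$$

It follows that $\Delta(0)=\zeta/2$.

**Step 2: reachable subspaces.** Let $R_t(0)=\mathbb R$. For $k\ge1$, let $R_t(k)$ be the span of the tensors

$$g_{i_1}\otimes\dots\otimes g_{i_k},\qquad i_j\in S_{t_j},\quad1\le t_1<\dots<t_k\le t.$$

Put $\mathcal R_t=\bigoplus_{k\le\bar k}R_t(k)$, and note that $R_t(k+1)\subseteq R_t(k)\otimes E$.

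Suppose $z\in\mathcal R_{t-1}$ and $i\in S_t$. The residual $(I\otimes g_i^\top)(z_k\otimes u-z_{k+1})$ lies in $R_{t-1}(k)$. It contributes a multiple of itself to level $k$ of the gradient, and minus its tensor product with $g_i$ to level $k+1$. The last two terms of $f_i$ contribute vectors in $\mathcal R_{t-1}$. Hence

$$z\in\mathcal R_{t-1},\ i\in S_t\quad\Longrightarrow\quad\nabla f_i(z)\in\mathcal R_t.\tag{8}$$

**Step 3: these subspaces advance slowly.** Let $\varphi_t(k)$ be the squared norm of the projection of $w^{\otimes k}$ on $R_t(k)$, with $\varphi_t(k)=1$ for $k\le0$. It is nonincreasing in $k$. Define $Y_t=\sum_{k\ge1}\varphi_t(k)$, so $Y_0=0$. Since $R_{t+1}(k)\subseteq R_t(k-1)\otimes E$, one round increases $Y_t$ by at most one.

Now consider an interval $(t,t']$ that is not good. Let $W$ be the span of the $g_i$ appearing in it, let $\Pi$ be the projection on $W$, and put $b=\|\Pi w\|^2$. Then $1-b\ge(1/3-1/6)^2=1/36$. Expand a generator of $R_{t'}(k)$ as

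$$\bigotimes_{j=1}^kg_{i_j}=\bigotimes_{j=1}^k\Pi g_{i_j}+\sum_{j=1}^kg_{i_1}\otimes\dots\otimes g_{i_{j-1}}\otimes(I-\Pi)g_{i_j}\otimes\Pi g_{i_{j+1}}\otimes\dots\otimes\Pi g_{i_k}.$$

The $j$th summand vanishes unless $t_j\le t$. Therefore

$$R_{t'}(k)\subseteq W^{\otimes k}\oplus\bigoplus_{j=1}^kR_t(j-1)\otimes W^\perp\otimes W^{\otimes(k-j)}.$$

The subspaces on the right are mutually orthogonal. Projecting $w^{\otimes k}$ on them gives

$$\varphi_{t'}(k)\le b^k+\sum_{j=1}^k\varphi_t(j-1)(1-b)b^{k-j}=\sum_{l\ge1}(1-b)b^{l-1}\varphi_t(k-l).$$

Summing over $k\ge1$ yields $Y_{t'}\le Y_t+1/(1-b)\le Y_t+36$, however long the interval is.

Cut time greedily into intervals, ending each as soon as it is good. A completed interval is an interval that is not good, followed by one round. Hence

$$Y_t\le37(K_t+1),\qquad\text{so}\qquad\varphi_t(k)\le\tfrac12\ \text{ for }k\ge74(K_t+1).\tag{9}$$

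**Step 4: arbitrary query points.** Write $f_i(z)=\frac12z^\top A_iz-b_i^\top z$. Let $Q$ bound the number of queries in the first $4N$ rounds, counting the output as one more query. Take $m=8Q\dim\mathcal Z$ and a Haar-random orthogonal map $O$ of $\mathcal Z\otimes\mathbb R^m$. Give the algorithm the functions

$$\tilde f_i(x)=\tfrac12(Ox)^\top(A_i\otimes I)(Ox)-(b_i\otimes e_1)^\top Ox,$$

with $\psi=\frac\mu2\|x\|^2$ and $x_0=0$. The smoothness constants and $\Delta(0)$ are unchanged, and $Ox^*=z^*\otimes e_1$.

We sample $O$ gradually, keeping it specified on the span $U$ of the queries and gradients so far. Given this restriction, $O$ is uniform among its orthogonal extensions. When a query has a component outside $U$, the image of that component has a uniform direction in $(OU)^\perp$. We generate this direction by projecting a fresh standard Gaussian vector on $(OU)^\perp$. Once all queries of a round have been processed, the function values and the images $O\nabla\tilde f_i(x)$ are determined. We then sample the preimages of their new components uniformly in $U^\perp$.

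This uses at most $Q$ Gaussian vectors, which can be drawn in advance. View each as a $\dim\mathcal Z\times m$ matrix, and let $\mathcal G\subseteq\mathbb R^m$ be the span of all their rows. The subspace $\mathcal Z\otimes\mathcal G$ contains these vectors and is invariant under every $A_i\otimes I$.

By (8) and induction, the images of the queries in round $t$ lie in $\mathcal R_{t-1}\otimes e_1+\mathcal Z\otimes\mathcal G$. The images of their gradients lie in $\mathcal R_t\otimes e_1+\mathcal Z\otimes\mathcal G$, and so does the image of an output $\hat x$ produced by round $t$. Projecting the second factor on $\mathcal G^\perp$ gives

$$\|\hat x-x^*\|\ge\operatorname{dist}(z^*,\mathcal R_t)\,\operatorname{dist}(e_1,\mathcal G).\tag{10}$$

**Step 5: conclusion.** The projection of $e_1$ on $\mathcal G$ has expected squared norm at most $1/8$. By Markov's inequality, each of the following events has probability at least $3/4$:

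- the algorithm stops by round $4N$;
- $K_{4N}\le4\,\mathbb EK_{4N}$;
- $\operatorname{dist}^2(e_1,\mathcal G)\ge1/2$.

All three hold with probability at least $1/4$. Put $k_0=74(\lfloor4\,\mathbb EK_{4N}\rfloor+1)$, and choose $\bar k$ so that $\beta^{2(\bar k-k_0)}\le1/2$. On the three events, (9) and (10) give

$$\Delta(\hat x)\ge\frac\mu2\cdot\frac12\cdot\frac12\sum_{k=k_0}^{\bar k}\beta^{2k}\ge\frac{\mu\beta^{2k_0}}{32(1-\beta)}=\frac{\beta^{2k_0}}{16}\Delta(0).$$

The algorithm is $\epsilon$-accurate for every $O$, so $\epsilon\ge\beta^{2k_0}/64$. Taking logarithms and using (7) completes the proof. ∎

Lemma 4 needs captures to be rare over a long run, while (2) concerns only the first capture. Under a Markov chain, captures may arrive in bursts. We handle this by requiring two tests to be captured together. Let $K_N(h',h'')$ be the largest number of disjoint intervals in $[1,N]$ that each capture both $h'$ and $h''$. We identify a set of states with the union of its groups.

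**Lemma 5.** *Let $h$ be a test with $\bar h\ne0$. There is a pair $(h',h'')$, equal either to $(h,h^B)$ or to $(h^A,h^B)$ for disjoint sets of states $A,B$, such that $r=\min\{\|\bar h'\|,\|\bar h''\|\}$ satisfies*

$$\mathbb EK_N(h',h'')\le2048\min\Big\{1,\frac r{\|\bar h\|}\Big\}\frac N{T(h)}+17\qquad\text{for all }N.$$

*Proof.* Let $P$ be the transition matrix, $m=\lceil T(h)/32\rceil$, and $\nu_s=\frac1m\sum_{j<m}P^j(s,\cdot)$.

**Case 1: every $\nu_s$ is within $1/4$ of $\pi$ in total variation.** Let $B=\{s:\Pr(\tau(h)\ge m\mid X_0=s)>1/2\}$.

Suppose that $\pi(B)\le1/2$. From any state, after a uniformly random number of steps in $\{0,\dots,m-1\}$, the chain is outside $B$ with probability at least $1/4$. So $h$ is captured within $2(m-1)$ rounds with probability at least $1/8$. This gives $T(h)\le16(m-1)<T(h)$, a contradiction. Thus $\pi(B)>1/2$, and the pair $(h,h^B)$ has $r\ge\|\bar h\|/\sqrt2$.

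Define successive trials as follows. Wait until the chain is in $B$, start a trial, and end it when the subsequent rounds capture $h$. Let $U$ be the number of trials started by time $N$. Any two disjoint intervals that capture both tests contain a visit to $B$ followed by a capture of $h$. Hence $K_N\le2U+1$.

Given the past, each trial lasts at least $m$ rounds with probability at least $1/2$. At most $N/m+1$ trials of that length start by time $N$. Therefore $\mathbb EU\le2(N/m+1)$, and $\mathbb EK_N\le128N/T(h)+5$.

**Case 2: some $\nu=\nu_s$ is farther than $1/4$ from $\pi$.** Put $\chi=\nu/\pi$, so that

$$\mathbb E_\pi(\chi-1)_+=\mathbb E_\pi(1-\chi)_+>1/4.$$

The set $B=\{\chi\le1\}$ has $\pi(B)>1/4$. Since $\int_0^\infty\min\{1,1/(64y^2)\}\,dy=1/4$, there is $y>0$ for which $A=\{\chi\ge1+y\}$ has $\pi(A)\ge1/(64y^2)$. The pair $(h^A,h^B)$ has $r\ge\sqrt{\pi(A)}/2$, so $1/y\le\min\{8,16r\}$.

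Read the stationary trajectory backwards. It is a Markov chain with the reversed kernel $P^*$, and

$$\mathbb E_\pi|P^*\chi-\chi|=\|\nu P-\nu\|_1\le2/m.$$

Let $U$ count the upcrossings of $[1,1+y]$ by $\chi$ along this trajectory. As in Doob's upcrossing inequality, $yU$ is at most $1$ plus a sum of increments of $\chi$ with predictable coefficients in $\{0,1\}$. Hence

$$\mathbb EU\le(2N/m+1)/y\le32rN/m+8.$$

Again $K_N\le2U+1$, so $\mathbb EK_N\le2048\,rN/T(h)+17$. This suffices because $r\le1$ and $\|\bar h\|\le1$. ∎

**Proof of Theorem 2.** Suppose that an $\epsilon$-accurate algorithm uses at most $N$ rounds in expectation.

**Step 1: the term $H$.** Choose $i$ with $T(h^{\{i\}})=H$ and apply Lemma 5. We obtain set tests $h^I,h^{I'}$ with $\mathbb EK_N(h^I,h^{I'})\le2048N/H+17$. Either $I$ and $I'$ are disjoint, or $I\subseteq I'$. Put $a=\min_jL_j/4$.

In the disjoint case take $E=\mathbb R^2$ and $u=(e_1+e_2)/\sqrt2$. Set $g_j=\sqrt{a\lambda_j/\lambda(I)}\,e_1$ on $I$, $g_j=\sqrt{a\lambda_j/\lambda(I')}\,e_2$ on $I'$, and $g_j=0$ elsewhere. In the nested case take $E=\mathbb R$ and $u=e_1$, and keep only the vectors on $I$.

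In both cases $C$ is $a$ times the identity, and every good interval captures both tests. Since $\kappa\ge1$, Lemma 4 gives $\log(1/(64\epsilon))=O(\Lambda(N/H+1))$. For $\epsilon\le e^{-c_0\Lambda}$ with $c_0$ large enough,

$$N=\Omega\big(H\log(1/\epsilon)/\Lambda\big).\tag{11}$$

**Step 2: the term $\Gamma\sqrt\kappa$.** Choose $h$ with $\|\bar h\|T(h)\ge\Gamma/2$. Lemma 5 gives a pair with

$$\mathbb EK_t(h',h'')\le4096\,rt/\Gamma+17\qquad\text{for all }t.\tag{12}$$

Each block of $\lceil2T_{\rm cov}\rceil$ rounds contains all indices with probability at least $1/2$. Letting $t\to\infty$ in (12) therefore shows that $r=\Omega(\Gamma/T_{\rm cov})$.

Combine the pair into the single test

$$\hat h_i=\frac r{\sqrt2}\Big(\frac{h_i'}{\|\bar h'\|},\frac{h_i''}{\|\bar h''\|}\Big).$$

Its sum is $ru$ for a unit vector $u$. Set $g_i=\frac12\sqrt{L_i}\,\hat h_i/\|\hat h_i\|$, with $g_i=0$ if $\hat h_i=0$. By Cauchy–Schwarz, for every $x$,

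$$r^2\langle u,x\rangle^2\le\Big(\sum_i\frac{4\|\hat h_i\|^2}{L_i}\Big)x^\top Cx\le\frac4L\,x^\top Cx.$$

So $C\succeq auu^\top$ with $a=Lr^2/4$. Since $\sqrt2/3<1/2$, every good interval captures both $h'$ and $h''$.

If $\sqrt\kappa\ge c_0T_{\rm cov}/\Gamma$ with $c_0$ large enough, then $r\sqrt\kappa\ge144$, that is, $a\ge72^2\mu$. Lemma 4 and (12) give

$$\log\frac1{64\epsilon}=O\Big(\frac{rN/\Gamma+1}{r\sqrt\kappa}\Big)=O\Big(\frac N{\Gamma\sqrt\kappa}+1\Big).$$

This proves the second claim. Together with (11), it also proves the first claim for such $\kappa$. For smaller $\kappa$ we have $\Gamma\sqrt\kappa=O(T_{\rm cov})=O(H\Lambda)$, and the first claim follows from (11) alone. ∎

## 5 Discussion and Related Work

Two numbers, $H$ and $\Gamma$, determine the round complexity of each sampling scheme in our model up to logarithmic factors. A test that is slow to capture yields a hard quadratic problem. If no such test exists, minimax duality yields an estimator accurate enough for acceleration.

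Arbitrary i.i.d. sampling has been studied for dual methods [17], primal-dual methods [6] and accelerated variance reduction [16]. These works give upper bounds in terms of second moments of a single mini-batch. The lower bounds of [13, 21] concern algorithms that choose their own indices or sampling probabilities, so they do not describe the cost of a prescribed source of mini-batches.

For one index per round along a Markov chain, Even [9] gives a non-accelerated variance-reduced method and a lower bound involving the hitting time. That lower bound assumes smoothness of the sum only. Zhu, Heath and Mitra [23] prove linear rates for SAG and SAGA in this setting. Hendrikx [10] obtains accelerated token algorithms, and treats general graphs by reduction to the complete graph. Beznosikov et al. [5] accelerate under Markovian noise, with an additional term of order $1/\epsilon$. Multilevel estimators for Markovian noise appear in [5, 8].

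Several parts of our proofs are borrowed. Shalev-Shwartz and Zhang [19] analyze an accelerated mini-batch method with a two-part potential, in which a negative term due to smoothness cancels the sampling variance. The proof of Theorem 1 uses this accounting. Pulling the query point towards a stored point is due to Allen-Zhu [2], and we refresh stored points at random as in [12]. Pulling the proximal step towards a stored point appears in [1], and nested reference points appear in [22]. The weights of Lemma 1 form a kernel quadrature rule (see [4]), and capture is an approximate form of acceptance by a span program [11]. Lemma 4 extends Nesterov's chain [14] and its split versions [3]. Its fourth step is in the spirit of the reduction to block Krylov methods in [7].

Our results have several limits. They count rounds rather than arithmetic operations: the weights in Lemma 1 require knowledge of the scheme, and we do not give an efficient way to compute them. The hard instances may have exponentially large dimension. A polylogarithmic gap remains between the two theorems. Finally, Theorem 1 uses neither the disjointness of the groups nor the relation between $\pi$ and $\lambda$, but Lemma 5 uses both. For Markovian mini-batches without these properties, we have not proved a matching lower bound.

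## References

[1] A. Alacaoglu and Y. Malitsky. Stochastic variance reduction for variational inequality methods. COLT, 2022.

[2] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. STOC, 2017.

[3] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NIPS, 2015.

[4] F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. JMLR, 2017.

[5] A. Beznosikov, S. Samsonov, M. Sheshukova, A. Gasnikov, A. Naumov and E. Moulines. First order methods with Markovian noise: from acceleration to variational inequalities. arXiv:2305.15938, 2023.

[6] A. Chambolle, M. Ehrhardt, P. Richtárik and C.-B. Schönlieb. Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications. SIAM J. Optim., 2018.

[7] S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. FOCS, 2023.

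[8] R. Dorfman and K. Y. Levy. Adapting to mixing time in stochastic optimization with Markovian data. ICML, 2022.

[9] M. Even. Stochastic gradient descent under Markovian sampling schemes. ICML, 2023.

[10] H. Hendrikx. A principled framework for the design and analysis of token algorithms. arXiv:2205.15015, 2022.

[11] M. Karchmer and A. Wigderson. On span programs. Structure in Complexity Theory, 1993.

[12] D. Kovalev, S. Horváth and P. Richtárik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. ALT, 2020.

[13] G. Lan and Y. Zhou. An optimal randomized incremental gradient method. Math. Program., 2018.

[14] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[15] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[16] X. Qian, Z. Qu and P. Richtárik. L-SVRG and L-Katyusha with arbitrary sampling. JMLR, 2021.

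[17] Z. Qu, P. Richtárik and T. Zhang. Quartz: Randomized dual coordinate ascent with arbitrary sampling. NIPS, 2015.

[18] C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. Oper. Res., 2015.

[19] S. Shalev-Shwartz and T. Zhang. Accelerated mini-batch stochastic dual coordinate ascent. NIPS, 2013.

[20] M. Sion. On general minimax theorems. Pacific J. Math., 1958.

[21] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NIPS, 2016.

[22] D. Zhou, P. Xu and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.

[23] F. Zhu, R. W. Heath Jr. and A. Mitra. A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms. arXiv:2602.05304, 2026.
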